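\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ci}{c^{\mathrm{inv}}}
\newcommand{\cv}{c^{\mathrm{var}}}
\newcommand{\oc}{\overline{c}}
\newcommand{\uc}{\underline{c}}
\newcommand{\op}{\overline{\pi}}
\newcommand{\lp}{\underline{\pi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Anarchy of Adjustable Robust Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study markets in which price-taking firms invest in capacity and maximize their worst-case profit under uncertain production cost. For single-stage decisions and fixed demand, Biefel, Liers, Rolfes, Schewe and Z\"ottl showed that the price of anarchy is $1/\tau$, where $\tau$ is a parameter of the uncertainty set. They gave no bound for the two-stage market, in which production and prices adjust to the realized cost, and they showed that no uniform bound exists for elastic demand. We extend their theorem to both settings. With $T$ periods and fixed demand, the price of anarchy of the two-stage market is exactly $\max\{T,1/\tau\}$ for every uncertainty set with at least two firms. This holds under a condition on how ties between clearing prices are resolved, and without such a condition the price of anarchy is infinite. The result is a case of one sharp formula, which also covers bounded cost deviations and partial adjustability and contains the known bounds. With elastic demand, every equilibrium is at least as good as a robust planner whose cost is multiplied by the same factor. This determines the price of anarchy as a function of the planner's ratio of cost to utility. We also prove that equilibria exist in all these settings.
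\end{abstract}

\maketitle

\section{Introduction}

Firms often build capacity long before they know what it will cost to operate. If no reliable distribution of that cost is available, they may judge an investment by its worst outcome over an uncertainty set, as in robust optimization \cite{BEN}. Different firms then fear different scenarios, and even a perfectly competitive market need not reproduce the decisions of a robust central planner. The largest ratio between the two outcomes is the price of anarchy (PoA).

Biefel, Liers, Rolfes, Schewe and Z\"ottl \cite{BLRSZ} studied this ratio in the peak load pricing model. Their main theorem concerns fixed demand and firms that commit to production before the uncertainty is revealed. It states that the PoA is $1/\tau$, where $\tau$ is the largest fraction of their maximal cost deviations that all firms can suffer at once. If deviations are at most $\rho$ times the nominal cost, the PoA is
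\[
  \kappa=\frac{1+\rho}{1+\rho\tau};
\]
see \cite[Theorems 4.2 and 4.5]{BLRSZ}. These constants are sharp, but they cover only one of the four settings of that paper. For the adjustable market, where production is decided after costs are observed, it gives examples and a subsidy scheme. It gives neither an efficiency bound nor a general construction of unsubsidized equilibria. For elastic demand it shows that the PoA is unbounded \cite[Theorem 5.1]{BLRSZ}.

In this article we extend the theorem to all four settings. We let a share $\theta\in[0,1]$ of the uncertainty be revealed before production, so that $\theta=0$ is the single-stage and $\theta=1$ the adjustable market. With $T$ periods and $\omega=\theta\rho/(1+\rho)$, efficiency is governed by the factor $\Phi$ defined by
\begin{equation}\label{eq:Phi}
  \frac1\Phi=\frac{1-\omega}{\kappa}+\frac{\omega}{\max\{T,\kappa\}}.
\end{equation}
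For $\theta=0$ this is $\kappa$. For the adjustable market with unrestricted deviations it is $\max\{T,1/\tau\}$. Thus, for $\theta>0$, the single-stage bound remains valid exactly when $T\le\kappa$. Over longer horizons adjustability creates a second source of inefficiency. It is present even for box uncertainty, where the single-stage market is efficient.

Under fixed demand, a whole interval of prices may clear the market. The exact value $\Phi$ refers to \emph{regular} equilibria, which restrict how the price moves within such intervals. Regular equilibria always exist, and under elastic demand every equilibrium is regular. We also determine the PoA over all fixed-demand equilibria up to an absolute constant. Table~\ref{tab} collects the results.

\begin{table}[ht]
\caption{Price of anarchy. Here $\gamma=1/(1-\omega)$, and $s<1/\Phi$ bounds the planner's ratio of cost to utility.}\label{tab}
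\small
\begin{tabular}{|l|l|l|}
\hline
 & Known \cite{BLRSZ} & This article, all $\theta\in[0,1]$\\
\hline
Fixed demand, & $\kappa$ in the single- & exactly $\Phi$\\
regular equilibria & stage market & (Theorem~\ref{thm:main})\\
\hline
Fixed demand, & no bound & in $[\gamma\kappa,7\gamma\kappa]$, infinite if $\omega=1$\\
arbitrary price functions & & (Theorem~\ref{thm:all})\\
\hline
Elastic demand, & unbounded & exactly $(1-s)/(1-\Phi s)$\\
all equilibria & in general & (Theorem~\ref{thm:share})\\
\hline
\end{tabular}
\end{table}

We briefly discuss further related work. Kramer, Krebs and Schmidt \cite{KKS} study robust markets with uncertain demand, for which competitive equilibria still correspond to a planner's optimum. Capacity investment by risk-averse firms is modeled in \cite{ES}. Complete risk trading restores a welfare theorem \cite{RS}. For incomplete markets, existence and multiplicity of equilibria are studied in \cite{AMS,MERS,GLP}, and our existence proof uses a standard fixed point argument in the same spirit. Our lower bounds exploit the fact that a price-setting technology is hedged against its own cost. This effect is well known for gas-fired power plants \cite{RNN,GBS}; see \cite{DGRK} for a numerical study of investment with missing risk markets. That earlier information can lower welfare goes back to Hirshleifer \cite{Hir}. The comparison with a handicapped planner is modeled on the bicriteria bound of Roughgarden and Tardos \cite{RT}. We are not aware of an earlier worst-case efficiency bound for the adjustable robust market.

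Section~\ref{sec:model} states the model. Section~\ref{sec:prices} proves existence and the estimates on equilibrium prices on which the later results rest. Fixed demand is treated in Section~\ref{sec:fixed} and elastic demand in Section~\ref{sec:elastic}. Section~\ref{sec:conclusion} concludes.

\section{Peak Load Pricing with Partial Adjustability}\label{sec:model}

There are producers $i\in[N]=\{1,\dots,N\}$ and periods $t\in[T]$. A \emph{plan} $(x,y)$ consists of capacities $y_i$ and production levels $0\le x_{i,t}\le y_i$. We write $\bar x_t=\sum_i x_{i,t}$. A unit of capacity costs $\ci_i>0$ and a unit of production costs $\cv_i+a_iu_{i,t}$, where $\cv_i,a_i\ge0$. As in \cite{BLRSZ}, the vector $u$ lies in $\U=\prod_{t\in[T]}\U'$, where $\U'\subseteq[0,1]^N$ is a polytope that contains $0$ and projects onto $[0,1]$ in each coordinate. In particular, for every $i$ some $u\in\U$ has $u_{i,t}=1$ for all $t$. We assume $a_i\le\rho\,\cv_i$ for some $\rho\in(0,\infty]$, where $\rho=\infty$ means no restriction.

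Demand is either \emph{fixed} at $d_t>0$ or \emph{elastic}. In the second case it is given by continuous, strictly decreasing inverse demand functions $p_t$ with $p_t(0)>0\ge\lim_{z\to\infty}p_t(z)$. The worst-case cost and the utility of a plan are
\[
 K(x,y)=\sum_i\ci_iy_i+\max_{u\in\U}\sum_{i,t}(\cv_i+a_iu_{i,t})x_{i,t},
 \qquad V(x)=\sum_t\int_0^{\bar x_t}p_t(z)\,dz .
\]
The robust central planner optimizes over plans and obtains, respectively,
\[
 C_R=\min\{K(x,y):\bar x=d\},\qquad C_R'=\max\{V(x)-K(x,y)\}.
\]
These values do not change if the planner may choose $x$ after observing $u$ \cite[Theorems 4.6 and 5.2]{BLRSZ}. They are therefore the benchmark for every degree of adjustability.

Fix $\theta\in[0,1]$ and write $u=\theta v+(1-\theta)w$ with $v,w\in\U$. By convexity, $u$ still ranges over $\U$. Capacities are built first. Then $v$ is revealed, and prices $\pi_t(v)\in\R$ and production $x_{i,t}(v)$ are determined. Finally $w$ is revealed. Producer $i$ takes the price functions as given and solves
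\[
 \max_{y_i\ge0}\ \inf_{v\in\U}\ \max_{x_i\in[0,y_i]^T}\ \min_{w\in\U}\
 \sum_t\bigl(\pi_t(v)-\cv_i-a_iu_{i,t}\bigr)x_{i,t}-\ci_iy_i .
\]
The inner minimum is attained at $w_{i,t}=1$ for all $t$. Hence the producer acts on the unit cost
\[
 c_{i,t}(v)=\uc_i+\theta a_iv_{i,t}\in[\uc_i,\oc_i],
 \qquad\text{where }\ \oc_i=\cv_i+a_i,\quad \uc_i=\oc_i-\theta a_i .
\]
With $z^+=\max\{z,0\}$, its guaranteed profit is $(R_i-\ci_i)y_i$, where
\[
 R_i=\inf_{v\in\U}\sum_t\bigl(\pi_t(v)-c_{i,t}(v)\bigr)^+ .
\]
Thus an \emph{equilibrium} is a triple $(\pi(\cdot),y,x(\cdot))$ such that for all $i,t,v$ the pair $(x(v),y)$ is a plan and
\begin{enumerate}
\item[(E1)] $x_{i,t}(v)>0$ implies $\pi_t(v)\ge c_{i,t}(v)$, and $x_{i,t}(v)<y_i$ implies $\pi_t(v)\le c_{i,t}(v)$;
\item[(E2)] $R_i\le\ci_i$, with equality if $y_i>0$;
\item[(E3)] $\bar x_t(v)=d_t$ for fixed demand, and $\pi_t(v)=p_t(\bar x_t(v))$ for elastic demand.
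\end{enumerate}
If elastic demand has $\bar x_t(v)=0$, consumer optimality only requires $\pi_t(v)\ge p_t(0)$. Lowering such a price to $p_t(0)$ preserves (E1) and (E2), so (E3) loses no equilibrium allocation. All equilibrium prices are nonnegative. The case $\theta=1$ is the two-stage market of \cite{BLRSZ}. The case $\theta=0$, with $\pi$ and $x$ independent of $v$, is their single-stage market.

The total cost of an equilibrium in the scenario $(v,w)$ is
\[
 \operatorname{cost}(v,w)=\sum_i\ci_iy_i+\sum_{i,t}(\cv_i+a_iu_{i,t})x_{i,t}(v).
\]
Its worst-case cost and worst-case welfare are
\[
 E=\sup_{v,w}\operatorname{cost}(v,w),\qquad
 E'=\inf_{v,w}\bigl(V(x(v))-\operatorname{cost}(v,w)\bigr).
\]
By (E1) and (E2), every producer recovers its investment in every scenario:
\begin{equation}\label{eq:recover}
 \ci_iy_i=R_iy_i\le\sum_t\bigl(\pi_t(v)-c_{i,t}(v)\bigr)x_{i,t}(v).
\end{equation}
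Summing over $i$ gives
\begin{equation}\label{eq:pay}
 \operatorname{cost}(v,w)\le\sum_t\pi_t(v)\,\bar x_t(v).
\end{equation}

\subsection*{Notation}
We write $y(S)=\sum_{i\in S}y_i$ and denote the unit vectors by $e_i$. We set
\[
 \tau=\tau(\U')=\max_{u\in\U'}\min_iu_i\in[1/N,1],\qquad
 r=\frac{\rho}{1+\rho},\qquad \sigma=1-r+r\tau,
\]
with $r=1$ for $\rho=\infty$. Further, $\kappa=1/\sigma$ and $\omega=\theta r$. Then $a_i\le r\oc_i$ and $\uc_i\ge(1-\omega)\oc_i$, and \eqref{eq:Phi} reads
\[
 1/\Phi=(1-\omega)\sigma+\omega\min\{\sigma,1/T\}\le\sigma .
\]
For an equilibrium, let $\lp_t=\inf_v\pi_t(v)$ and $\op_t=\sup_v\pi_t(v)$. Condition (E2) implies
\begin{equation}\label{eq:lower}
 \sum_t(\lp_t-\oc_i)^+\le\ci_i\qquad\text{for all }i.
\end{equation}

\section{Equilibrium Prices}\label{sec:prices}

Call producer $j$ \emph{viable} if $R_j=\ci_j$, that is, if it is willing to invest. The following condition asks that every price increase be explained by the cost increase of a viable producer.

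\begin{definition}
An equilibrium is \emph{regular} if, whenever $\pi_t(v)<\pi_t(v')$, some viable producer $j$ satisfies
\begin{equation}\label{eq:reg}
 c_{j,t}(v)\le\pi_t(v)\qquad\text{and}\qquad\pi_t(v')\le c_{j,t}(v').
\end{equation}
\end{definition}

Single-stage equilibria are regular because their prices are constant. In general, the condition matters only when demand exactly exhausts a set of capacities.

\begin{lemma}\label{lem:reg}
An equilibrium is regular in each of the following cases.
\begin{enumerate}
\item[(a)] Demand is elastic.
\item[(b)] Demand is fixed and $y(S)\ne d_t$ for all $S\subseteq[N]$ and all $t$.
\item[(c)] Demand is fixed and, among the prices that clear period $t$ given $y$ and $v$, the price $\pi_t(v)$ is closest to a reference value $\pi_t^0$ that does not depend on $v$. For $\pi^0_t=0$ this is the lowest clearing price.
\end{enumerate}
\end{lemma}

\begin{proof}
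Let $\pi_t(v)<\pi_t(v')$. Any $j$ with $x_{j,t}(v)>0$ and $x_{j,t}(v')<y_j$ is viable and satisfies \eqref{eq:reg} by (E1). Suppose that there is no such $j$. Then $x_{j,t}(v)\le x_{j,t}(v')$ for all $j$, while $\bar x_t(v)\ge\bar x_t(v')$ by (E3). Hence $x_{j,t}(v)=x_{j,t}(v')\in\{0,y_j\}$ for all $j$. This is impossible in cases (a) and (b).

Consider case (c). If $\pi_t(v')>\pi^0_t$, this price cannot be lowered without violating (E1). So some producing $j$ has $c_{j,t}(v')=\pi_t(v')$. Otherwise $\pi_t(v)<\pi^0_t$, and this price cannot be raised. So some idle $j$ with $y_j>0$ has $c_{j,t}(v)=\pi_t(v)$. In both cases (E1) gives the other half of \eqref{eq:reg}.
\end{proof}

\begin{theorem}\label{thm:exist}
A regular equilibrium exists, both for elastic and for fixed demand.
\end{theorem}

\begin{proof}
Let demand be elastic. For $y\ge0$ define
\begin{equation}\label{eq:formula}
 \pi^y_t(v)=\min_{S\subseteq[N]}\max\Bigl\{p_t(y(S)),\ \max_{j\in S}c_{j,t}(v)\Bigr\},
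\end{equation}
where the maximum over the empty set is $-\infty$. Let $S^-$ and $S^+$ be the sets of producers with $c_{j,t}(v)<\pi_t^y(v)$ and $c_{j,t}(v)\le\pi_t^y(v)$, respectively. A minimizer in \eqref{eq:formula} is contained in $S^+$, and $S^-$ is a candidate. Therefore
\[
 p_t(y(S^+))\le\pi^y_t(v)\le p_t(y(S^-)).
\]
By continuity, $p_t(z)=\pi_t^y(v)$ for some $z\in[y(S^-),y(S^+)]$. Running $S^-$ at capacity and assigning the rest of $z$ to $S^+\setminus S^-$ satisfies (E1) and (E3).

The values $R_i(y)$ belonging to $\pi^y$ are continuous in $y$, because \eqref{eq:formula} is continuous in $(y,v)$ and $\U$ is compact. The choice $S=\{i\}$ shows $R_i(y)\le\sum_tp_t(y_i)^+$. Take $D>0$ with $\sum_tp_t(D)^+<\min_i\ci_i$. By Brouwer's theorem, the map that sends $y$ to the projection of $y+R(y)-\ci$ onto $[0,D]^N$ has a fixed point. No coordinate of it equals $D$, so it satisfies (E2). The equilibrium is regular by Lemma~\ref{lem:reg}.

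For fixed demand, apply this construction to $p^n_t(z)=n(d_t-z)$ with $D=\max_td_t$. We obtain equilibria $(\pi^n,y^n,x^n)$. By \eqref{eq:formula}, each $\pi^n_t$ is Lipschitz in $v$ with constant $\max_ia_i$ in the maximum norm. By \eqref{eq:lower}, its minimum lies in $[0,\ci_1+\oc_1]$. The Arzel\`a--Ascoli theorem gives a subsequence along which $\pi^n\to\pi$ uniformly and $y^n\to y$. The values $R_i$ converge, so (E2) holds in the limit. For each $v$, let $x(v)$ be a cluster point of $x^n(v)$ along this subsequence. Then (E1) holds, and (E3) follows from $\bar x^n_t(v)=d_t-\pi^n_t(v)/n$.

Finally, if $\pi_t(v)<\pi_t(v')$, the same holds for $\pi^n$ with $n$ large. Some $j$ is then viable and satisfies \eqref{eq:reg} for infinitely many $n$. Both properties pass to the limit.
\end{proof}

Inequality \eqref{eq:lower} controls the lowest prices, whereas \eqref{eq:pay} requires control of the highest ones. The next lemma links the two. Its main point is that the highest price of all carries no risk.

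\begin{lemma}\label{lem:structure}
A regular equilibrium has the following properties.
\begin{enumerate}
\item[(a)] If $\pi_t$ is not constant, then $\op_t\le M:=\max\{\oc_j: j\text{ viable}\}$.
\item[(b)] $(1-\omega)\op_t\le\lp_t$ for all $t$.
\item[(c)] If $t$ maximizes $\op_t$, then $\pi_t$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi_t(v)<\pi_t(v')$, then \eqref{eq:reg} yields $\pi_t(v')\le\oc_j\le M$ and
\[
 (1-\omega)\pi_t(v')\le(1-\omega)\oc_j\le\uc_j\le\pi_t(v).
\]
This proves (a) and (b). For (c) we may assume that some price function is not constant, so that a viable producer exists. Choose a viable $j$ with $\oc_j=M$ and a scenario $v$ with $v_{j,t}=1$ for all $t$. Then
\[
 0<\ci_j=R_j\le\sum_t(\pi_t(v)-M)^+ .
\]
Hence $\max_t\op_t>M$, and (c) follows from (a).
\end{proof}

We compare prices with the planner's cost by weak duality. The use of a scenario with all entries at least $\tau$ is taken from \cite[Theorem 3.1]{BLRSZ}.

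\begin{lemma}\label{lem:dual}
Let $q\in\R^T$ satisfy $\sum_t(q_t-\sigma\oc_i)^+\le\ci_i$ for all $i$. Then $\sum_tq_t\bar x_t\le K(x,y)$ for every plan $(x,y)$.
\end{lemma}

\begin{proof}
Take $u\in\U$ with all entries at least $\tau$. Then $\cv_i+a_iu_{i,t}\ge\oc_i-(1-\tau)a_i\ge\sigma\oc_i$. Hence
\[
 \sum_tq_tx_{i,t}\le\ci_iy_i+\sum_t\sigma\oc_ix_{i,t}\le\ci_iy_i+\sum_t(\cv_i+a_iu_{i,t})x_{i,t}.
\]
Now sum over $i$.
\end{proof}

\begin{theorem}\label{thm:price}
The prices of a regular equilibrium satisfy
\[
 \sum_t\op_t\,\bar x_t\le\Phi\,K(x,y)\qquad\text{for every plan }(x,y).
\]
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:dual} for $q=\op/\Phi$. Fix $i$ and let $S=\{t:q_t>\sigma\oc_i\}$. We may assume $n=|S|\ge1$. With $H=\sum_{t\in S}\op_t$, we must show
\begin{equation}\label{eq:goal}
 H/\Phi\le\ci_i+n\sigma\oc_i .
\end{equation}
Let $P=\max_t\op_t$, so that $H\le nP$. The set $S$ contains a period attaining $P$, and $\lp_t=P$ in that period by Lemma~\ref{lem:structure}(c). Thus \eqref{eq:lower} and Lemma~\ref{lem:structure}(b) give
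\begin{align}
 P&\le\ci_i+\oc_i,\label{eq:one}\\
 (1-\omega)H+\omega P\le\sum_{t\in S}\lp_t&\le\ci_i+n\oc_i.\label{eq:many}
\end{align}
If $n\sigma\le1$, then \eqref{eq:one} yields
\[
 H/\Phi\le n\sigma P\le n\sigma(\ci_i+\oc_i)\le\ci_i+n\sigma\oc_i .
\]
If $n\sigma>1$, then $n\ge2$ and $\alpha=(n\sigma-1)/(n-1)$ lies in $(0,1]$. Add \eqref{eq:one} and \eqref{eq:many} with weights $1-\alpha$ and $\alpha$, and use $P\ge H/n$:
\begin{align*}
 \ci_i+n\sigma\oc_i
 &\ge\alpha(1-\omega)H+\bigl(1-\alpha(1-\omega)\bigr)P\\
 &\ge\frac Hn\bigl(1+(1-\omega)(n\sigma-1)\bigr)
 =H\Bigl((1-\omega)\sigma+\frac\omega n\Bigr).
\end{align*}
Since $n\le T$, this proves \eqref{eq:goal}.
\end{proof}

\section{The Price of Anarchy with Fixed Demand}\label{sec:fixed}

The upper bounds below hold for every uncertainty set. For the lower bounds we use one of the following conditions.
\begin{enumerate}
\item[(S1)] $\theta=0$ or $T\le\kappa$. Equivalently, $\Phi=\kappa$.
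\item[(S2)] $\theta=1$, $\rho=\infty$ and $N\ge2$.
\item[(S3)] $N\ge2$ and $\U'=[0,1]\times\U''$.
\end{enumerate}
The first two conditions place no restriction on the shape of $\U'$. The third is compatible with all values of $T$, $\theta$, $\rho$ and $\tau\in(0,1]$. Indeed, $\tau(\U')=\tau(\U'')$, and one may take $\U''=\{u\in[0,1]^m:\sum_iu_i\le m\tau\}$ with $m\ge1/\tau$.

\subsection{Regular Equilibria}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under fixed demand, every regular equilibrium satisfies
\[
 C_R\le E\le\Phi\,C_R .
\]
The bound is sharp. If $\U',T,\theta,\rho$ satisfy one of \textup{(S1)--(S3)} and $\delta>0$, there are costs and demands for which every regular equilibrium has $E\ge(1-\delta)\Phi\,C_R$.
\end{theorem}

\begin{proof}
Taking $w=v$ shows that $E$ is at least the value of the adjustable planner, which is $C_R$. By \eqref{eq:pay} we have $E\le\sum_t\op_td_t$. Theorem~\ref{thm:price}, applied to an optimal plan of the planner, bounds this sum by $\Phi C_R$.

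For sharpness, let $\lambda=0$ if (S1) holds and $\lambda=\omega$ otherwise. In both cases
\[
 T/\Phi=\lambda+T(1-\lambda)\sigma .
\]
For $\eps>0$, set $d_1=1+2\eps$ and $d_t=1$ for $t\ge2$. Let
\begin{equation}\label{eq:instance}
 \oc_1=1,\quad\ci_1=\eps,\qquad
 \oc_i=1-\lambda,\quad\ci_i=\lambda+2\eps\quad(i\ge2),
\end{equation}
with $a_i=r\oc_i$ and $\cv_i=(1-r)\oc_i$ for all $i$.

We claim that only producer $1$ invests in a regular equilibrium. Nonconstant price functions are bounded by $1$ by Lemma~\ref{lem:structure}(a). Constant ones are bounded by $1+\eps$ by \eqref{eq:lower} for producer $1$. Fix $i\ge2$.

Suppose that (S1) holds. Then $\sum_t(\pi_t(v)-1)^+$ does not depend on $v$. Each producer has cost at most $1$, with equality in all periods in some scenario. So this sum equals $R_j$ for every $j$, and $R_i=R_1\le\eps<\ci_i$.

Otherwise there is a scenario $v^i$ with
\begin{equation}\label{eq:scenario}
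 c_{j,t}(v^i)\le c_{1,t}(v^i)=c_{i,t}(v^i)=1-\omega\qquad\text{for all }j,t.
\end{equation}
Under (S2) take $v^i=0$. Under (S3) take $v^i_{1,t}=0$ and $v^i_{i,t}=1$ for all $t$. Total capacity is at least $d_1$, so some producer has spare capacity in each period $t\ge2$. By (E1), $\pi_t(v^i)\le1-\omega$ in these periods. Only the first period remains, and so $R_i\le\omega+\eps<\ci_i$.

The claim follows from (E2). Choosing $v=w$ with $v_{1,t}=1$ for all $t$ now gives $E\ge T$.

For the planner, there is a probability vector $\xi\in\R^N$ with
\begin{equation}\label{eq:mix}
 \max_{u\in\U'}\sum_i\xi_i(\cv_i+a_iu_i)\le(1-\lambda)\sigma .
\end{equation}
Under (S1) this follows from the minimax identity $\min_\xi\max_{u\in\U'}\xi^\top u=\tau$. Otherwise, take $\xi=e_2$ under (S2), and under (S3) put $\xi_1=0$ and apply the identity to $\U''$. The plan $x_{i,t}=\xi_id_t$, $y_i=\xi_id_1$ satisfies
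\begin{equation}\label{eq:plan}
 K(x,y)\le(1+2\eps)(T/\Phi+2\eps).
\end{equation}
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{remark}
For $\theta=0$ the theorem gives Theorems 4.2 and 4.5 of \cite{BLRSZ}. Those results allow $\ci_i=0$, and so does our upper bound in this case: positivity enters only through Lemma~\ref{lem:structure}(c), which follows from part (b) when $\omega=0$.
\end{remark}

\begin{remark}
For the two-stage market with unrestricted deviations, the price of anarchy of regular equilibria is
\[
 \max\{T,1/\tau\}
\]
for every uncertainty set with $N\ge2$. Selecting the best regular equilibrium does not improve this value. For finite $\rho$, the factor stays below $(1+\rho)^2/(1+\rho\tau)$ and tends to it as $T\to\infty$. For the box it is $T(1+\rho)/(T+\rho)$.
\end{remark}

\subsection{Arbitrary Equilibria}

We next drop regularity and allow arbitrary price functions. The price in one period may then depend on the costs in another, and Lemma~\ref{lem:structure} is no longer available. Still, for $\omega<1$ the loss is bounded in terms of $\omega$ and $\kappa$ alone.

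\begin{theorem}\label{thm:all}
Let demand be fixed.
\begin{enumerate}
\item[(a)] If $\omega<1$ and $\gamma=1/(1-\omega)$, every equilibrium satisfies $E\le7\gamma\kappa\,C_R$.
\item[(b)] For every $T\ge1$, the supremum of $E/C_R$ over all instances and equilibria is at least $\gamma\kappa$ under \textup{(S3)} with $\omega<1$, and it is infinite under \textup{(S2)}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Order the periods so that $d_1\ge\dots\ge d_T$. Let $1,\dots,n$ be the producers with positive capacity, ordered so that $\uc_1\le\dots\le\uc_n$. Put $Y_0=0$ and $Y_j=y_1+\dots+y_j$. If $d_t>Y_{j-1}$, a producer with index at least $j$ must produce. If $d_t<Y_j$, a producer with index at most $j$ has spare capacity. By (E1), for all $v$ and $j\le n$,
\begin{equation}\label{eq:merit}
 d_t>Y_{j-1}\ \Rightarrow\ \pi_t(v)\ge\uc_j,\qquad
 d_t<Y_j\ \Rightarrow\ \pi_t(v)\le\gamma\uc_j\ \text{ and }\ \pi_t(0)\le\uc_j .
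\end{equation}
In particular $Y_n=d_1$, since $Y_n>d_1$ would give $R_n=0<\ci_n$.

\emph{Two comparison price vectors.}
Define $j(t)$ by $Y_{j(t)-1}<d_t\le Y_{j(t)}$, and let $\ell_t=\uc_{j(t)}$. Then $\ell_t\le\lp_t$ by \eqref{eq:merit}. Define $f\in\R^T$ by
\[
 f_1+\dots+f_h=\min_{i\in[N]}(\ci_i+h\oc_i),\qquad h\in[T].
\]
If $i$ attains this minimum for $h$, then $\oc_i\le f_h$, and $f_{h+1}\le\oc_i$ if $h<T$. So $f$ is nonnegative and nonincreasing. It follows that $\sum_t(f_t-\oc_i)^+\le\ci_i$ for all $i$. The same holds for $\ell$ by \eqref{eq:lower}. Lemma~\ref{lem:dual}, applied to $\sigma\ell$ and $\sigma f$, gives
\begin{equation}\label{eq:two}
 \sum_t\ell_td_t\le\kappa C_R,\qquad\sum_tf_td_t\le\kappa C_R .
\end{equation}

\emph{Production cost.}
Let $x^0_{j,t}=\min\{y_j,(d_t-Y_{j-1})^+\}$ be the dispatch in the order $1,\dots,n$. By (E1), $x(v)$ minimizes $\sum_{j,t}c_{j,t}(v)x_{j,t}$ among the dispatches that meet demand with capacities $y$. Hence the production cost in every scenario is at most
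\begin{equation}\label{eq:G}
 G:=\sum_{j,t}\oc_jx^0_{j,t}\le\gamma\sum_t\ell_td_t\le\gamma\kappa C_R .
\end{equation}

\emph{Blocks of producers.}
To bound the investment cost, we split the producers into blocks and use a different scenario for each block. Let $h_j=\max\{t:d_t\ge Y_j\}$. Call $j$ a \emph{cut} if $j=n$ or $\uc_{j+1}>2\max\{\uc_j,f_{h_j}\}$. Partition $[n]$ into consecutive blocks $J_1,\dots,J_m$ whose last elements are the cuts. For $J_\mu=\{j',\dots,j''\}$ put $g_\mu=\uc_{j'}$ and $b_\mu=f_{h_{j''}}$. Then
\begin{equation}\label{eq:geo}
 g_{\mu+1}>2\max\{g_\mu,b_\mu\}\qquad(\mu<m).
\end{equation}

Fix a block $J=J_\mu=\{j',\dots,j''\}$ and let $h=h_{j''}$. Choose $i$ with $\ci_i+h\oc_i=f_1+\dots+f_h$, so that $\oc_i\le b_\mu$. For $\eps>0$, condition (E2) provides a scenario $v$ with $\sum_t(\pi_t(v)-\oc_i)^+\le\ci_i+\eps$. Write $q_t=\min\{\pi_t(v),\oc_i\}$. Summing \eqref{eq:recover} over $J$ and dropping the production costs yields
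\begin{equation}\label{eq:block}
 \sum_{j\in J}\ci_jy_j\le(\ci_i+\eps)\,y(J)+\sum_tq_t\sum_{j\in J}x_{j,t}(v).
\end{equation}
Let $X_{\mu,t}=\sum_{j\in J}x^0_{j,t}$. Since $\sum_{j\le j''}x_{j,t}(v)\le\min\{d_t,Y_{j''}\}=\sum_{j\le j''}x^0_{j,t}$, we have
\[
 \sum_{j\in J}x_{j,t}(v)\le X_{\mu,t}+\sum_{j<j'}\bigl(x^0_{j,t}-x_{j,t}(v)\bigr)^+ .
\]
If $J$ produces in period $t$, then $\pi_t(v)\ge g_\mu$. Every $j$ with a positive term in the last sum has spare capacity, so $\oc_j\ge\pi_t(v)$. Consequently,
\begin{equation}\label{eq:displace}
 q_t\sum_{j\in J}x_{j,t}(v)\le q_tX_{\mu,t}+\sum_{j\le n:\ \oc_j\ge g_\mu}\min\{\oc_j,b_\mu\}\,x^0_{j,t}.
\end{equation}
This also holds trivially if $J$ does not produce in period $t$.

For $t\le h$ we have $X_{\mu,t}=y(J)$, and hence
\[
 \ci_iy(J)+\sum_{t\le h}q_tX_{\mu,t}\le(\ci_i+h\oc_i)\,y(J)=\sum_{t\le h}f_tX_{\mu,t}.
\]
Now let $t>h$ and $X_{\mu,t}>0$. Then $j=j(t)$ lies in $J$ and $d_t<Y_{j''}$. If $d_t<Y_j$, then $q_t\le\gamma\ell_t$ by \eqref{eq:merit}. If $d_t=Y_j$, then $j$ is not a cut and $t\le h_j$, so \eqref{eq:merit} gives $q_t\le\gamma\uc_{j+1}\le2\gamma\max\{\ell_t,f_t\}$. We insert \eqref{eq:displace} and these estimates into \eqref{eq:block} and let $\eps\to0$:
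\begin{equation}\label{eq:blockfinal}
 \sum_{j\in J_\mu}\ci_jy_j\le2\gamma\sum_t(\ell_t+f_t)X_{\mu,t}
 +\sum_t\sum_{j\le n:\ \oc_j\ge g_\mu}\min\{\oc_j,b_\mu\}\,x^0_{j,t}.
\end{equation}

\emph{Summation.}
For $j\le n$, let $\nu$ be the last index with $g_\nu\le\oc_j$. By \eqref{eq:geo}, $b_\mu\le2^{\mu-\nu}g_\nu$ for $\mu<\nu$. Thus $\sum_{\mu\le\nu}\min\{\oc_j,b_\mu\}\le2\oc_j$. Moreover, $\sum_\mu X_{\mu,t}=d_t$. Summing \eqref{eq:blockfinal} over $\mu$ and using \eqref{eq:two} bounds the investment cost by $4\gamma\kappa C_R+2G$. With \eqref{eq:G} we obtain
\[
 E\le4\gamma\kappa C_R+3G\le7\gamma\kappa C_R .
\]

(b) Use the production costs of \eqref{eq:instance} with $\lambda=\omega$, but let $d_t=1$ and $\ci_i=\eps$ for all $t$ and $i$. Put $y=e_1$, $x_{1,t}(v)=1$ and $\pi_t(v)=c_{1,t}(v)+\eps/T$. Then $R_1=\eps$, and the scenarios \eqref{eq:scenario} show $R_i\le\eps$ for $i\ge2$. This is an equilibrium with $E\ge T$. The vector $\xi$ chosen for (S2) or (S3) in \eqref{eq:mix} gives $C_R\le\eps+T(1-\omega)\sigma$. Let $\eps\to0$.
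\end{proof}

\begin{remark}
For $\theta>0$, positive investment costs are needed in Theorem~\ref{thm:main}. In the last instance, change $\ci_1$ to $0$ and take $y=2e_1$ and $\pi_t(v)=c_{1,t}(v)$. This equilibrium is regular, and its ratio $E/C_R$ exceeds $\Phi$ for small $\eps$.
\end{remark}

\section{The Price of Anarchy with Elastic Demand}\label{sec:elastic}

By Lemma~\ref{lem:reg}, no selection among equilibria is needed when demand is elastic. The ratio $C'_R/E'$ is unbounded even in the single-stage market \cite[Theorem 5.1]{BLRSZ}. The bound of Theorem~\ref{thm:main} nevertheless carries over if the factor is applied to the planner's cost.

\begin{theorem}\label{thm:elastic}
Under elastic demand, every equilibrium satisfies
\[
 E'\ge V(x^*)-\Phi\,K(x^*,y^*)\qquad\text{for every plan }(x^*,y^*).
\]
In particular, the welfare loss $C_R'-E'$ is at most $\Phi-1$ times the worst-case cost of any optimal plan of the planner.
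\end{theorem}

\begin{proof}
By (E3), $\bar x_t(v)$ maximizes $\int_0^zp_t-\pi_t(v)z$ over $z\ge0$. Together with \eqref{eq:pay}, this gives for all $v,w$
\[
 V(x(v))-\operatorname{cost}(v,w)
 \ge V(x(v))-\sum_t\pi_t(v)\bar x_t(v)
 \ge V(x^*)-\sum_t\op_t\bar x^*_t .
\]
The equilibrium is regular, so Theorem~\ref{thm:price} completes the proof.
\end{proof}

We say that an instance has \emph{cost share at most $s$} if some optimal plan of the planner satisfies $K(x^*,y^*)\le sV(x^*)$. This parameter determines exactly when the price of anarchy is finite.

\begin{theorem}\label{thm:share}
Let $0<s<1/\Phi$. In an instance with cost share at most $s$, every equilibrium satisfies
\[
 C_R'\le\frac{1-s}{1-\Phi s}\,E' .
\]
Under each of \textup{(S1)--(S3)}, the factor cannot be decreased, even for the best equilibrium.
\end{theorem}

\begin{proof}
Let $V^*$ and $K^*\le sV^*$ be the utility and cost of an optimal plan. Then
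\[
 (1-s)(V^*-\Phi K^*)-(1-\Phi s)(V^*-K^*)=(\Phi-1)(sV^*-K^*)\ge0,
\]
so the inequality follows from Theorem~\ref{thm:elastic}.

For sharpness, fix $L>1/(\Phi s)$, so that $L>1$, and let $0<\eps<L-1$. Take the costs \eqref{eq:instance} and the numbers $d_1=1+2\eps$ and $d_t=1$ for $t\ge2$. Let $p_t$ be the piecewise affine function through $(0,L+\eps)$, $(d_t,L)$ and $(d_t+\eps,0)$, continued with its last slope.

As in the proof of Theorem~\ref{thm:main}, all equilibrium prices lie in $[0,1+\eps]$. Hence $d_t\le\bar x_t(v)\le d_t+\eps$. In particular, there is again spare capacity in every period $t\ge2$, and the same argument shows that only producer $1$ invests. Every plan has utility at most $\overline V=T(L+\eps)(1+3\eps)$. Using the plan in \eqref{eq:plan} for the planner, we obtain
\[
 E'\le\overline V-T,\qquad C'_R\ge TL-(1+2\eps)(T/\Phi+2\eps).
\]
As $\eps\to0$, it follows that
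\[
 \frac{K^*}{V^*}\le1-\frac{C'_R}{\overline V}\le\frac1{\Phi L}+o(1),
 \qquad
 \frac{E'}{C'_R}\le\frac{L-1}{L-1/\Phi}+o(1).
\]
Thus the cost share is at most $s$ for small $\eps$. As $L$ decreases to $1/(\Phi s)$, the last fraction tends to $(1-\Phi s)/(1-s)$.
\end{proof}

\begin{remark}
If $\Phi>1$, the factor tends to infinity as $s$ increases to $1/\Phi$. Under (S1), (S2) or (S3), the price of anarchy over instances with cost share at most $s$ is therefore finite if and only if $s<1/\Phi$. For the single-stage market with unrestricted deviations and $s<\tau$, it equals $\tau(1-s)/(\tau-s)$ for every uncertainty set.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We extended the price of anarchy theorem for robust peak load pricing to adjustable production and to elastic demand, and we showed that equilibria exist. One sharp factor $\Phi$ bounds both the cost of regular equilibria under fixed demand and the welfare loss of all equilibria under elastic demand. It agrees with the single-stage factor over short horizons. Over long horizons it is larger, because a price-setting producer passes its cost risk on to consumers and can keep safer producers out of the market.

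Two questions remain open. We have not determined the best constant in Theorem~\ref{thm:all}. Also, $\Phi$ is sharp for all values of $T$, $\theta$, $\rho$ and $\tau$, but for $0<\omega<1$ and $T>\kappa$ a particular uncertainty set that violates (S3) may admit a smaller factor.

\end{document}
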